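\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Serving Every Group of Users in Delayed Adversarial Bandits: Tight Bounds and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one action is shown to many users, a small regret for the summed loss promises nothing to any particular user, and a few slow users weaken the bound for everyone. We ask what can be promised to every group of users at once in the adversarial bandit model with multi-user delayed feedback of Li \textit{et al.} We compare the users' cumulative rewards with those of fixed mixtures of arms under three standard criteria: proportional fairness, the core, and Nash welfare. For $M$ users and $N$ arms, we prove that the best approximation ratio is $\Theta(\min\{M,\ln N\})$ under each criterion. For the first two it is $(1+o(1))\ln N$ as $N$ and $M/\ln N$ tend to infinity. The logarithmic ratio is attained by a self-normalized EXP3 algorithm, PF-EXP3. Its additive error does not depend on the horizon $T$, and each user pays only for his or her own missing reports. The lower bound holds even without delays and with each round's rewards shown in advance. A second algorithm, GS-EXP3, gives every like-minded group its exact share with regret $\tilde{\mathcal O}(\sqrt{(N+d)T})$ per user, where $d$ is the largest delay inside that group. Its benchmark cannot be raised. Finally, we extend the logarithmic ratio to shared caching.
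\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} sequential decisions are shared. An advertisement is shown to a whole audience, an edge server holds one cache for all nearby devices, and a city runs one traffic policy for all residents. The decision maker learns only about the option it chose, tastes change, and people answer at different speeds.

Li, Guo, Li, Wang and Jia \cite{li} model this as an adversarial multi-armed bandit with multi-user delayed feedback. In each of $T$ rounds, one of $N$ arms is played for $M$ users, and every user reports after a delay of his or her own. For the sum of all losses, they give a regret bound of $\mathcal O(M\sqrt{T(N+d_{max})\ln N})$, where $d_{max}$ is the largest delay.

A bound on the sum does not say how the users fare. If $51\%$ of an audience likes only one item and the rest likes only another, a no-regret player almost never serves the minority. The bound is also fragile, since one user who never answers makes it linear in $T$. Neither issue arises in single-user models. We therefore ask the following question. \emph{What can be guaranteed to every group of users simultaneously, if the guarantee of a group may depend only on that group's own rewards and delays?}

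The theory of public goods supplies the target. A group that forms a fraction $s$ of the audience should not be better off, member by member, with a fraction $s$ of the time to spend as it likes. This is the \emph{core}. It follows from \emph{proportional fairness}, which also implies optimal \emph{Nash welfare}, the geometric mean of the users' rewards. A fixed mixture of arms chosen in hindsight meets all three criteria exactly. Vanishing regret for such long-term objectives is impossible against an unrestricted adversary \cite{salem,sinha}. To our knowledge, the best approximation ratio was unknown for each of them, even with full information and no delay.

Our contributions are as follows.
\begin{itemize}
\item We propose PF-EXP3, which is proportionally fair within a factor $(1+o(1))\ln N$ (Theorem~\ref{thm:pf}). With high probability the guarantee holds at all times at once. The additive error of a user is $\tilde{\mathcal O}(N)$ plus the largest number of that user's own reports ever missing at one time.
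\item We prove a matching lower bound (Theorem~\ref{thm:main}). The optimal ratio is $\Theta(\min\{M,\ln N\})$ under all three criteria. For proportional fairness and the core, the leading constant is $1$ once $M\gg\ln N$. Bandit feedback and delays therefore do not change the asymptotic ratio.
\item We propose GS-EXP3, which loses no factor for groups whose members agree round by round (Theorem~\ref{thm:gs}). It is also proportionally fair with ratio $1$ for users with stationary tastes. Its regret is optimal up to a logarithmic factor, and it needs no knowledge of the groups or their delays. We show that its benchmark is maximal and that exact shares are incompatible with the logarithmic ratio (Theorem~\ref{thm:limits}).
\item For a shared cache that holds $C$ of $N$ contents, we obtain the asymptotically optimal ratio $\ln(N/C)$ (Theorem~\ref{thm:cache}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:app} treats caching, and Section~\ref{sec:concl} lists what remains open.

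\section{Related Work}\label{sec:related}
We review delayed bandits, learning with fairness objectives, and public goods, and then identify the ideas we borrow.

\subsection{Delayed Feedback}
Weinberger and Ordentlich \cite{wo} handled a fixed delay by interleaving copies of a learner. Cesa-Bianchi \textit{et al.} \cite{cgm} showed that a fixed delay $d$ leads to bandit regret of order $\sqrt{(N+d)T}$, up to logarithms. Thune \textit{et al.} \cite{thune} and Bistritz \textit{et al.} \cite{bistritz} allowed variable delays. Zimmert and Seldin \cite{zs} obtained $\mathcal O(\sqrt{NT}+\sqrt{D\ln N})$ for total delay $D$. These results, like \cite{li} and recent work on distributed adversarial bandits \cite{qiu}, concern a single scalar objective.

\subsection{Fair Online Learning}
Hossain \textit{et al.} \cite{hossain} and Jones \textit{et al.} \cite{jones} maximize the product of the users' rewards in stochastic bandits. Caiata \textit{et al.} \cite{caiata} study the users' decision shares in the same setting. Zhang \textit{et al.} \cite{zhang} sum the Nash welfare of the individual rounds, and prove that this objective has linear regret in adversarial bandits.

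Objectives defined on cumulative vectors were studied by Even-Dar \textit{et al.} \cite{evendar}, and Kesselheim and Singla \cite{ks} gave competitive ratios for norms of cumulative costs. Si Salem \textit{et al.} \cite{salem} proved that long-term fairness admits no vanishing regret unless the adversary is restricted. The closest result with our benchmark is due to Sinha \textit{et al.} \cite{sinha}. With full information, they approximate the sum of the $\varrho$-th powers of the cumulative rewards within $\varrho^{-\varrho}$, for $0<\varrho\le1$. For the corresponding power mean this is a ratio of $1/\varrho$. It diverges as $\varrho\to0$, which is the case of Nash welfare.

\subsection{Public Goods}
Proportional fairness is due to Kelly \cite{kelly}. For the core and its relation to personalized (Lindahl) prices, see \cite{foley,fain}. Shares for groups that agree on an option are studied in \cite{aziz}, and in \cite{chandak} for repeated votes. Banerjee \textit{et al.} \cite{banerjee} study online proportional fairness. With one unit to spend per round, they obtain a ratio of $\mathcal O(\log\min\{M,N\})$ against arbitrary decision sequences, which is a stronger benchmark than ours. Their algorithm sees all current values before deciding, and it needs a prediction of each user's total value.

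\subsection{Discussion}
Our player has no predictions, decides before seeing any reward, and may never hear from some users. PF-EXP3 combines the estimator of EXP3 \cite{auer} with an exponential potential of the kind used in online load balancing \cite{aspnes}. It fills in missing reports with an extreme value, as Lancewicki \textit{et al.} \cite{lance} do in stochastic bandits. The new steps are the retroactive normalization and the replay argument of Lemma~\ref{lem:replay}. GS-EXP3 uses Lindahl-type prices, the update of Prod \cite{prod}, the bonus of EXP3.P \cite{auer} and the interleaving of \cite{wo}. The lower bound combines shrinking sets \cite{anr} and departing jobs \cite{abk} from load balancing with the geometrically growing stakes used in \cite{banerjee}.

\section{Problem Formulation}\label{sec:problem}
There are $N\ge2$ arms, indexed by $i$, and $M$ users, indexed by $j$. Before play, an adversary fixes delays $d_t^j\in\{0,1,\dots,\infty\}$. For each round $t$ it also fixes a distribution of the reward matrix $(r_i^j(t))\in[0,1]^{N\times M}$, with means $\mu_i^j(t)$. Matrices of different rounds are independent, while the entries of one matrix may depend on each other arbitrarily. Deterministic rewards, equal to one minus the losses, give the model of \cite{li}.

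In round $t$ the player draws an arm $A_t$ from a distribution $\boldsymbol p(t)$. The report $(t,j,r_{A_t}^j(t))$ arrives at the end of round $t+d_t^j$. We write $\E_t$ and $\Var_t$ for expectation and variance given all arms and reward matrices of earlier rounds. For an arm $i$ and a distribution $q$ on the arms, let
\[
U^j=\sum_{t=1}^T r_{A_t}^j(t),\qquad V_i^j=\sum_{t=1}^T\mu_i^j(t),\qquad V_q^j=\sum_i q_iV_i^j .
\]
The \emph{backlog} of user $j$ is $\sigma^j=\max_{t\le T+1}|\{s<t: s+d_s^j\ge t\}|$. It is at most that user's largest delay.

Given additive slacks $R^j>0$, put $u^j=\E U^j+R^j$. The three criteria with ratio $\alpha$ are
\begin{align}
\text{proportional fairness:}\quad&\frac1M\sum_j\frac{V_q^j}{u^j}\le\alpha\quad\text{for all }q;\label{eq:pf}\\
\text{core:}\quad&\text{for all $q$ and $\emptyset\ne S\subseteq[M]$, some $j\in S$ has }u^j\ge\frac{|S|}{\alpha M}V_q^j;\label{eq:core}\\
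\text{Nash welfare:}\quad&\Big(\prod_ju^j\Big)^{1/M}\ge\frac1\alpha\Big(\prod_jV_q^j\Big)^{1/M}\quad\text{for all }q.\label{eq:nash}
\end{align}
By linearity it suffices to check \eqref{eq:pf} for single arms. It is standard that \eqref{eq:pf} implies the other two \cite{banerjee}. Indeed, a group that violates \eqref{eq:core} contributes more than $\alpha$ to the left side of \eqref{eq:pf}, and \eqref{eq:nash} follows from the AM--GM inequality.

Fix any finite bound $d_{max}$ on the delays. Let $\alpha_{\rm pf}(M,N)$ be the infimum of the ratios $\alpha$ for which a policy that knows $T$ satisfies \eqref{eq:pf} on all such instances, with a common slack $R^j=R(T)=o(T)$. Define $\alpha_{\rm core}$ and $\alpha_{\rm Nash}$ in the same way. Both are at most $\alpha_{\rm pf}$. Both are at least $1$, as the instance with all rewards equal to $1$ shows. Our bounds on these three quantities do not depend on $d_{max}$.

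\section{Algorithm}\label{sec:alg}
The first algorithm protects arbitrary groups. The second gives exact shares to groups whose members agree.

\subsection{Proportionally Fair EXP3}
PF-EXP3 estimates the left side of \eqref{eq:pf} for each arm and plays a softmax of these estimates. Fix $\varepsilon\in(0,1/2]$, and let $\eta=(1-\varepsilon)^2$ and $R_0=N/\varepsilon^3$. At the start of round $t$, the \emph{provisional reward} of user $j$ for a round $s<t$ is
\[
\tilde r^j(s,t)=\begin{cases}r_{A_s}^j(s)&\text{if }s+d_s^j<t,\\ 1&\text{otherwise.}\end{cases}
\]
Each user's rewards are divided by the largest provisional total that the user has had so far, plus $R_0$:
\begin{equation}\label{eq:def}
D^j(t)=R_0+\max_{\tau\le t}\sum_{s<\tau}\tilde r^j(s,\tau),\qquad
c(s,t)=\frac1M\sum_j\frac{\tilde r^j(s,t)}{D^j(t)},\qquad
y_i(t)=\sum_{s<t}\frac{\I\{A_s=i\}}{p_i(s)}\,c(s,t).
\end{equation}
The current denominator is applied to all past rounds, so the score $y_i$ can fall as well as rise. With one running numerator per user and arm, the cost is $\mathcal O(MN)$ operations per round and $\mathcal O(1)$ per report.

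\begin{algorithm}[ht]
\caption{PF-EXP3}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$, $\varepsilon$
\FOR{$t=1,2,\dots$}
\STATE Compute $y_i(t)$ by \eqref{eq:def} for every arm, and $W(t)=\sum_i\exp(\eta y_i(t))$;
\STATE Play $A_t$ with probabilities $p_i(t)=\exp(\eta y_i(t))/W(t)$;
\STATE Record the reports that arrive;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Group-Share EXP3}
In GS-EXP3 each user controls a fraction $1/M$ of the probability mass. The user spreads it over the arms in proportion to the wealth of certain accounts. An account is charged for the reward its owner receives, and these charges pay the income of the accounts that backed the played arm. Poorly served users thus grow rich, and it becomes profitable for others to back the arms they like.

To cope with unknown delays, we keep accounts at every time scale $b\in\mathcal B=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. Let
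\[
\Lambda=\ln(2MN|\mathcal B|),\qquad
\eta_b=\min\Big\{\sqrt{\tfrac{\Lambda}{(N+b)T}},\ \tfrac1{2b}\Big\},\qquad
\beta=4\sqrt{\tfrac{\Lambda}{NT}}\ \ge 4\eta_b .
\]
Block $n$ of scale $b$ consists of the rounds $t\le T$ with $\lceil t/b\rceil=n$. During this block, user $j$ holds wealth $X_{i,b}^j(n)$ on arm $i$. Using the prices $v^j(t)$ of Algorithm~\ref{alg:gs}, whose average over the users is $1$, define
\[
Y_{i,b}(t)=\frac1{p_i(t)}\Big(\beta+\frac{\I\{A_t=i\}}M\sum_{k=1}^M v^k(t)\,r_i^k(t)\,\I\{d_t^k\le b\}\Big),\qquad
\rho_b^j(t)=\begin{cases}r_{A_t}^j(t)&\text{if }d_t^j\le b,\\1&\text{otherwise.}\end{cases}
\]
The income $G_{i,b}^j(n)$ is the sum of $Y_{i,b}(t)/v^j(t)$ over block $n$. The charge $Q_b^j(n)$ is the sum of $\rho_b^j(t)$ over that block. The update is
\begin{equation}\label{eq:wealth}
X_{i,b}^j(n+2)=X_{i,b}^j(n)\,\big(1+\eta_bG_{i,b}^j(n)\big)\big(1-\eta_bQ_b^j(n)\big).
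\end{equation}
The right side is known at the end of round $(n+1)b$, just before it is needed. It is positive because $\eta_bb\le1/2$.

\begin{algorithm}[ht]
\caption{GS-EXP3}\label{alg:gs}
\begin{algorithmic}[1]
\REQUIRE $N$, $M$, $T$
\STATE Set $X_{i,b}^j(1)=X_{i,b}^j(2)=1$ for all $i,j,b$;
\FOR{$t=1,\dots,T$}
\STATE $w_i^j(t)=\sum_{b}\eta_bX_{i,b}^j(\lceil t/b\rceil)$, \ $w^j(t)=\sum_iw_i^j(t)$, \ $w(t)=\sum_jw^j(t)$, \ $v^j(t)=Mw^j(t)/w(t)$;
\STATE Play $A_t$ with probabilities $p_i(t)=\frac1M\sum_jw_i^j(t)/w^j(t)$;
\STATE Record the reports that arrive;
\STATE For all $b\in\mathcal B$ and $n\ge1$ with $t=(n+1)b$, apply \eqref{eq:wealth};
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}
Lemmas~\ref{lem:c}--\ref{lem:conc} lead to the guarantee of PF-EXP3, and Lemmas~\ref{lem:budget} and~\ref{lem:income} lead to that of GS-EXP3. Lemmas~\ref{lem:trial} and~\ref{lem:game} give the lower bound.

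\subsection{Guarantee of PF-EXP3}
The first lemma contains all that the potential argument needs to know about users and delays.

\begin{lem}\label{lem:c}
For fixed $s$, the number $c(s,t)$ is nonincreasing in $t>s$. Moreover, $0\le c(s,t)\le1/R_0$ and $\sum_{s<t}c(s,t)\le1$.
\end{lem}
\begin{proof}
The numerator $\tilde r^j(s,t)\in[0,1]$ is nonincreasing in $t$. The denominator $D^j(t)$ is nondecreasing and is at least $R_0+\sum_{s<t}\tilde r^j(s,t)$.
\end{proof}

Since scores rise and fall, adding up the actual increases of $W$ gives a bound that grows with $T$. We instead replay the history using only the present weights.

\begin{lem}\label{lem:replay}
On every run of PF-EXP3 and in every round, $W(t)\le N/\varepsilon$. Consequently $p_i(t)\ge\varepsilon/N$ and $y_i(t)\le\eta^{-1}\ln(N/\varepsilon)$.
\end{lem}
\begin{proof}
The consequences follow from $1\le\exp(\eta y_i(t))\le W(t)$. We bound $W$ by strong induction, starting from $W(1)=N$. Fix $t$ and assume the claim for all $s<t$. For $s\le t$ define
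\[
x_i(s)=\sum_{s'<s}\frac{\I\{A_{s'}=i\}}{p_i(s')}\,c(s',t).
\]
Then $x_i(1)=0$ and $x_i(t)=y_i(t)$. Lemma~\ref{lem:c} gives $x_i(s)\le y_i(s)$.

From $s$ to $s+1$ only the coordinate $a=A_s$ changes. It increases by $\Delta=c(s,t)/p_a(s)\le N/(\varepsilon R_0)\le\varepsilon$. Hence
\[
\mathrm e^{\eta x_a(s+1)}-\mathrm e^{\eta x_a(s)}
\mathop{\le}_{(a)}\frac{\eta\Delta}{1-\varepsilon}\,\mathrm e^{\eta y_a(s)}
\mathop{=}_{(b)}(1-\varepsilon)\,c(s,t)\,W(s)
\le(1-\varepsilon)\,c(s,t)\,\frac N\varepsilon .
\]
Here $(a)$ uses $\mathrm e^z-1\le z\mathrm e^z\le z/(1-\varepsilon)$ for $0\le z\le\varepsilon$, and $(b)$ uses the definitions of $p_a(s)$ and $\eta$. Summing over $s<t$ and applying Lemma~\ref{lem:c} gives $W(t)\le N+(1-\varepsilon)N/\varepsilon=N/\varepsilon$.
\end{proof}

We next compare estimates with means. Let $\hat r_i^j(t)=\I\{A_t=i\}\,r_i^j(t)/p_i(t)$, and define
\[
Z_i^j=\sup_{T\ge0}\sum_{t\le T}\big((1-\varepsilon)\mu_i^j(t)-\hat r_i^j(t)\big)\ge0,\qquad Z_i=\frac1M\sum_jZ_i^j .
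\]

\begin{lem}\label{lem:conc}
For every arm, $\E Z_i\le N/(2\varepsilon^2)$. With probability at least $1-\delta$, all arms satisfy $Z_i\le(N/\varepsilon^2)\ln(2N/\delta)$.
\end{lem}
\begin{proof}
Fix $i,j$ and let $\theta=2\varepsilon^2/N$. We have $\E_t\hat r=\mu$, and Lemma~\ref{lem:replay} gives $\E_t\hat r^2\le\mu N/\varepsilon$. Since $\mathrm e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
\E_t\,\mathrm e^{-\theta\hat r}\le1-\theta(1-\varepsilon)\mu\le\mathrm e^{-\theta(1-\varepsilon)\mu}.
\]
So the exponential of $\theta$ times the partial sum defining $Z_i^j$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, $\Pr(Z_i^j>z)\le\mathrm e^{-\theta z}$. Thus $\E Z_i^j\le1/\theta$ and $\E\exp(\theta Z_i^j/2)\le2$. By convexity, both bounds also hold for the average $Z_i$. Markov's inequality and a union bound over the arms finish the proof.
\end{proof}

\begin{thm}\label{thm:pf}
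For arbitrary delays, with probability at least $1-\delta$, PF-EXP3 satisfies
\[
\frac1M\sum_{j=1}^M\frac{V_q^j}{U^j+\sigma^j+N/\varepsilon^3}\le\frac{\ln(N/\varepsilon)+\varepsilon\ln(2N/\delta)}{(1-\varepsilon)^3}
\]
for all horizons $T$ and all mixtures $q$ simultaneously. For every $T$ it also satisfies \eqref{eq:pf}, and hence \eqref{eq:core} and \eqref{eq:nash}, with
\[
R^j=\sigma^j+\frac N{\varepsilon^3},\qquad\alpha=\frac{\ln(N/\varepsilon)+\varepsilon}{(1-\varepsilon)^3}.
\]
\end{thm}
\begin{proof}
A provisional total exceeds the true total by at most the number of missing reports. Hence $R_0\le D^j(T+1)\le U^j+\sigma^j+R_0$. For every arm,
\[
\frac{1-\varepsilon}M\sum_j\frac{V_i^j}{U^j+\sigma^j+R_0}
\le\frac1M\sum_j\frac{\sum_{t\le T}\hat r_i^j(t)+Z_i^j}{D^j(T+1)}
\mathop{\le}_{(a)}y_i(T+1)+\frac{Z_i}{R_0}
\mathop{\le}_{(b)}\frac{\ln(N/\varepsilon)}{(1-\varepsilon)^2}+\frac{Z_i}{R_0}.
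\]
Step $(a)$ holds because provisional rewards are at least the true ones, and $(b)$ is Lemma~\ref{lem:replay}. Lemma~\ref{lem:conc} now gives the first claim. For the second, take expectations and apply Jensen's inequality to $U^j$, noting that $V_i^j$ and $\sigma^j$ are deterministic.
\end{proof}

The choice $\varepsilon=1/2$ gives ratio $\mathcal O(\ln N)$ with slack $\sigma^j+8N$. For large $N$, the choice $\varepsilon=1/\ln N$ gives ratio $\ln N+\mathcal O(\ln\ln N)$. All terms of the sum are nonnegative, so the guarantee of a group is unaffected by the delays of outsiders, even if they never report.

\subsection{Regret of GS-EXP3}
For a probability vector $\lambda$ on the users and a vector $\mu\ge0$ of rewards, define the \emph{share}
\[
P_\lambda(\mu)=\frac1M\Big(\sum_{j=1}^M\sqrt{\lambda_j\mu^j}\Big)^2 .
\]
It is at most $1$ for $\mu\in[0,1]^M$. If $\lambda$ is uniform on a group $S$ whose members have a common reward, the share is $|S|/M$ times that reward. We first show that no account becomes very rich.

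\begin{lem}\label{lem:budget}
On every run of GS-EXP3, for all $i$, $j$ and $b$,
\[
\frac1{\eta_b}\sum_n\ln\big(1+\eta_bG_{i,b}^j(n)\big)\le\sum_{t=1}^T\rho_b^j(t)+\eta_bbT+\frac{18\Lambda}{\eta_b}.
\]
\end{lem}
\begin{proof}
For each triple $(i,j,b)$, the odd blocks form one account and the even blocks form another. Define the book value of an account at the start of round $t$ as
\[
1+\sum_s\eta_bX_{i,b}^j(\lceil s/b\rceil)\Big(\frac{Y_{i,b}(s)}{v^j(s)}-\rho_b^j(s)\Big),
\]
where $s$ runs over the rounds before $t$ that belong to the account's blocks. By \eqref{eq:wealth}, $X(n+2)\le X(n)+\eta_bX(n)(G(n)-Q(n))$. By induction, the book value is at least $X(n)$ when the account's block $n$ starts, and at least $X(n+2)$ when it ends. During the block it is at least $X(n)(1-\eta_bb)\ge X(n)/2$. In particular, all book values are positive.

Let $\Psi(t)$ be the sum of all book values. Then $\Psi(1)=\mathrm e^\Lambda$, and $w(t)\le\beta\Psi(t)/2$ because $\eta_b\le\beta/4$. Fix a round and omit it from the notation. The definition of $p_i$ gives $\sum_jw_i^j/v^j=wp_i$. Dropping the delay indicators from $Y_{i,b}$, we see that the total income booked in the round is at most
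\[
w\sum_i\Big(\beta+\frac{\I\{A_t=i\}}M\sum_kv^kr_i^k\Big)=\beta Nw+\sum_kw^kr_{A_t}^k .
\]
The total charge is at least $\sum_jw^jr_{A_t}^j$, since $\rho_b^j\ge r_{A_t}^j$. Thus $\Psi(t+1)\le(1+\beta^2N/2)\Psi(t)$. As $\beta^2NT/2=8\Lambda$, we get $\Psi(T+1)\le\mathrm e^{9\Lambda}$.

Apply \eqref{eq:wealth} to all blocks, including the last two. The final wealth of each account is then at most $\mathrm e^{9\Lambda}$. Adding the logarithms for the two accounts of $(i,j,b)$ gives
\[
\sum_n\ln(1+\eta_bG(n))+\sum_n\ln(1-\eta_bQ(n))\le18\Lambda .
\]
The claim follows from $\ln(1-z)\ge-z-z^2$ on $[0,1/2]$ and $\sum_nQ(n)^2\le bT$.
\end{proof}

We now bound the incomes from below. They can be very large and very noisy, and the bonus $\beta$ is what pays for their variance.

\begin{lem}\label{lem:income}
Fix $i$ and $b$, and let $\bar\mu^j(t)=\mu_i^j(t)\,\I\{d_t^j\le b\}$. For every probability vector $\lambda$,
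\[
\sum_j\frac{\lambda_j}{\eta_b}\sum_n\E\ln\big(1+\eta_bG_{i,b}^j(n)\big)\ge\sum_{t=1}^TP_\lambda(\bar\mu(t))-4\eta_bbT .
\]
\end{lem}
\begin{proof}
In round $t$ write $Y=Y_{i,b}(t)$ and $\nu=\frac1M\sum_jv^j\bar\mu^j$. The weighted average of rewards inside $Y$ lies in $[0,1]$ and has conditional mean $\nu$. Therefore
\[
m:=\E_tY=\nu+\beta/p_i,\qquad\Var_tY\le\nu/p_i .
\]
Define the following quantities, all of which are determined before round $t$:
\[
\kappa=\eta_b\Big(b+\frac{\Var_tY}{m^2}\Big),\qquad x^j=\frac1{v^j/m+2\kappa},\qquad z^j=\frac1{v^j/m+4\kappa}.
\]
Let $\psi^j=x^jY/m$. Then $0\le\psi^j\le Y/v^j$ and $\E_t\psi^j=x^j$. With all sums taken over the rounds of block $n$,
\begin{align*}
\frac1{\eta_b}\E\ln\big(1+\eta_bG_{i,b}^j(n)\big)
&\mathop{\ge}_{(a)}\E\sum x^j-\frac{\eta_b}2\,\E\Big(\sum\psi^j\Big)^2\\
&\ge\E\sum x^j-\eta_b\,\E\Big(\sum x^j\Big)^2-\eta_b\,\E\Big(\sum(\psi^j-x^j)\Big)^2\\
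&\mathop{\ge}_{(b)}\E\sum\big(x^j-\kappa(x^j)^2\big)\ \mathop{\ge}_{(c)}\ \E\sum z^j .
\end{align*}
Step $(a)$ uses $\ln(1+a)\ge a-a^2/2$ for $a\ge0$. Step $(b)$ uses Cauchy--Schwarz on a block of at most $b$ rounds and the orthogonality of martingale differences. Step $(c)$ is the inequality $(a+\kappa)(a+4\kappa)\ge(a+2\kappa)^2$ with $a=v^j/m$.

Since $4\eta_b\le\beta$ and $\nu\le m$, we have $4\kappa\le4\eta_bb+\beta/(p_im)=4\eta_bb+1-\nu/m$. Using $\bar\mu^j\le1$, we obtain in every round
\[
\frac1M\sum_j\frac{\bar\mu^j}{z^j}\le\frac\nu m+4\kappa\le1+4\eta_bb .
\]
Cauchy--Schwarz now gives $P_\lambda(\bar\mu)\le(1+4\eta_bb)\sum_j\lambda_jz^j$. As $P_\lambda(\bar\mu)\le1$, this implies $\sum_j\lambda_jz^j\ge P_\lambda(\bar\mu)-4\eta_bb$. Summing over the rounds proves the lemma.
\end{proof}

\begin{thm}\label{thm:gs}
Let $S$ be any group whose delays are at most $d$. The other users' delays are arbitrary. For every probability vector $\lambda$ supported in $S$ and every arm $i$, GS-EXP3 satisfies
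\[
\sum_j\lambda_j\E U^j\ \ge\ \sum_{t=1}^TP_\lambda(\mu_i(t))-\mathcal R(d),\qquad\mathcal R(d)=33\sqrt{(N+d)T\Lambda}.
\]
\end{thm}
\begin{proof}
The claim is trivial if $\mathcal R(d)\ge T$, so assume the opposite. Then $d<T$. Let $b$ be the smallest scale with $b\ge d$, so that $N+b\le2(N+d)$. If $\eta_b=1/(2b)$, then $\sqrt{(N+b)T\Lambda}\ge T/2$, which contradicts $\mathcal R(d)<T$. Thus $\eta_b=\sqrt{\Lambda/((N+b)T)}$.

For $j\in S$ we have $\bar\mu^j=\mu_i^j$ and $\sum_t\rho_b^j(t)=U^j$. Lemmas~\ref{lem:budget} and~\ref{lem:income} give the claim with an error of at most $5\eta_bbT+18\Lambda/\eta_b\le23\sqrt{(N+b)T\Lambda}\le\mathcal R(d)$.
\end{proof}

\begin{cor}\label{cor:gs}
For every group $S$ with delays at most $d$ and every arm $i$, GS-EXP3 satisfies
\[
\frac1{|S|}\sum_{j\in S}\E U^j\ge\frac{|S|}M\sum_{t=1}^T\min_{j\in S}\mu_i^j(t)-\mathcal R(d).
\]
If the means of the users in $S$ do not change over time, it also satisfies
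\[
\frac1M\sum_{j\in S}\frac{V_i^j}{\E U^j+\mathcal R(d)}\le1 .
\]
\end{cor}
\begin{proof}
For the first claim, take $\lambda$ uniform on $S$. For the second, put $u^j=\E U^j+\mathcal R(d)$ and $J=\sum_{j\in S}V_i^j/u^j$, and assume $J>0$. Take $\lambda_j$ proportional to $V_i^j/(u^j)^2$ on $S$. Constant means give $\sum_tP_\lambda(\mu_i(t))=P_\lambda(V_i)$, so Theorem~\ref{thm:gs} reads $J\ge J^2/M$.
\end{proof}

In the example that motivates \cite{li}, all users share one feedback distribution in each round. There the case $S=[M]$ recovers the regret bound of \cite{li}, with $\Lambda$ in place of $\ln N$. Taking all users identical also shows that $\mathcal R(d)$ is optimal up to a factor $\mathcal O(\sqrt\Lambda)$. The reason is that single-user bandits with delay $d$ have minimax regret $\Omega(\sqrt{(N+d)T})$ for $N,d\le T$ \cite{auer,cgm}.

\subsection{Lower Bounds and the Optimal Ratio}
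In this subsection all rewards are deterministic. The player may know $T$ and may see the whole reward matrix of round $t$ before choosing $A_t$. The bounds therefore hold for every delay pattern.

A \emph{trial} is a stretch of rounds in which $k$ users are assigned pairwise disjoint sets of arms. Each of these users has reward $1$ on the assigned set, and all other rewards are $0$.

\begin{lem}\label{lem:trial}
Fix $R=R(T)=o(T)$, a number $\gamma\in(0,1]$ and an integer $\Pi$. For large $T$, one can fix the lengths of $\Pi$ consecutive trials within the horizon so that the following holds for every policy. Each trial with $k\le M$ users has a participant $j$, determined by the rewards up to the end of that trial, such that
\begin{equation}\label{eq:marked}
V_i^j\ge\frac k{1+\gamma}\,(\E U^j+R)\quad\text{for every arm $i$ in the set of $j$,}
\end{equation}
provided that all later rewards of $j$ are $0$.
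\end{lem}
\begin{proof}
Let $\Gamma=\lceil M/\gamma\rceil$ and $L_0=\lfloor T/(\Gamma+1)^\Pi\rfloor$, so that $L_0\ge R$ for large $T$. Give trial $h$ the length $L_h=\Gamma(\Gamma+1)^{h-1}L_0$. The trials fit into $T$ rounds, and $L_0+\dots+L_{h-1}=L_h/\Gamma\le\gamma L_h/k$.

Because the sets are disjoint, some participant $j$ has expected reward at most $L_h/k$ in trial $h$. Choose the first such participant. Then $\E U^j+R\le(1+\gamma)L_h/k$, while $V_i^j\ge L_h$ on the set of $j$.
\end{proof}

We say that this user is \emph{marked} with his or her set. The adversary may erase a mark and use the user again, because the next trial outweighs the whole past. Unused rounds receive zero rewards. Marks depend on the policy and not on its random draws, so the resulting instance is oblivious. The adversary's goal is to place one arm in many marks.

\begin{lem}\label{lem:game}
Let $\xi\in(0,1/2]$, let $1\le k\le m$, and put $K=m-k+1$. Let $n_0,\dots,n_H$ be integers with $n_{h+1}\le(1-\xi)n_h$ and $n_H\ge k/\xi$. Using $m$ users, $n_0$ arms and at most $K(H+1)$ trials with $k$ users each, the adversary can force some arm to lie in at least
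\[
\xi K\big(1-\mathrm e^{-(1-\xi)H/k}\big)
\]
marks that are present at the same time.
\end{lem}
\begin{proof}
Arrange the arms on a circle and call all of them live. An \emph{arc} is a set of live arms that are consecutive among the live arms. In stage $h=0,\dots,H$ there are $n_h$ live arms, and the adversary takes two steps.
\begin{enumerate}
\item While there are fewer than $K$ marks, it runs a trial with $k$ unmarked users and $k$ disjoint arcs of size $\lfloor n_h/k\rfloor$. Enough unmarked users exist because $m-(K-1)=k$.
\item If $h<H$, it deletes a uniformly random arc of size $n_h-n_{h+1}$ and erases every mark that has no live arm left.
\end{enumerate}
The live part of a mark always remains an arc. Let $a_h$ be the average, over the live arms, of the number of marks containing the arm after step 1 of stage $h$.

Condition on the history at that moment. All live arms survive step 2 with the same probability, so the deletion preserves this average in expectation. A mark with $\ell$ live arms is erased with probability at least $(n_h-n_{h+1}-\ell)/n_h\ge\xi-\ell/n_h$. The numbers $\ell/n_h$ sum to $a_h$ over the $K$ marks. Hence at least $\xi K-a_h$ marks are erased in expectation.

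Each erased mark is replaced in the next stage. Each new mark adds $\lfloor n_{h+1}/k\rfloor/n_{h+1}\ge(1-\xi)/k$ to the average, whichever arc it carries. Therefore
\[
\E a_{h+1}\ge\E a_h+\frac{1-\xi}k\,(\xi K-\E a_h).
\]
Since $a_0\ge0$, this gives $\xi K-\E a_H\le\xi K\mathrm e^{-(1-\xi)H/k}$. Fix a sequence of deletions with $a_H\ge\E a_H$, and take a live arm that lies in at least $a_H$ marks.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Uniformly over $M\ge1$ and $N\ge2$, each of $\alpha_{\rm pf}$, $\alpha_{\rm core}$ and $\alpha_{\rm Nash}$ is $\Theta(\min\{M,\ln N\})$. If $N\to\infty$ and $M/\ln N\to\infty$, then
\[
\alpha_{\rm pf}=(1+o(1))\ln N\qquad\text{and}\qquad\alpha_{\rm core}=(1+o(1))\ln N .
\]
\end{thm}
\begin{proof}
\emph{Upper bounds.} Theorem~\ref{thm:pf} gives $\alpha_{\rm pf}=\mathcal O(\ln N)$ and $\alpha_{\rm pf}\le(1+o(1))\ln N$. Corollary~\ref{cor:gs} with $S=\{j\}$ gives $\E U^j+\mathcal R(d_{max})\ge V_i^j/M$, so $\alpha_{\rm pf}\le M$.

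\emph{The leading constant.} Suppose that an arm lies in $s$ marks made by trials with $k$ users. By \eqref{eq:marked}, these $s$ users violate \eqref{eq:core} unless
\begin{equation}\label{eq:block}
\alpha\ge\frac{sk}{(1+\gamma)M}.
\end{equation}
Fix $\xi$ and $\gamma$. Take $m=M$ and $k=\lceil\min\{\sqrt{M\ln N},\ln^2N\}\rceil$. Then $k=o(M)$, $\ln N=o(k)$ and $\ln k=o(\ln N)$. Let $n_0=N$ and $n_{h+1}=\lfloor(1-\xi)n_h\rfloor$, so that $n_h\ge(1-\xi)^hN-1/\xi$. Let $H$ be the largest integer with $(1-\xi)^HN\ge2k/\xi$. Then $n_H\ge k/\xi$ and
\[
H=(1+o(1))\frac{\ln N}{-\ln(1-\xi)}=o(k).
\]
Lemma~\ref{lem:game} gives $s\ge(1-o(1))\,\xi(1-\xi)MH/k$. By \eqref{eq:block},
\[
\alpha_{\rm core}\ge(1-o(1))\,\frac{\xi(1-\xi)}{-(1+\gamma)\ln(1-\xi)}\,\ln N .
\]
The coefficient tends to $1$ as $\xi,\gamma\to0$.

\emph{All $M$ and $N$.} Take $\gamma=1$. Apply Lemma~\ref{lem:game} with $\xi=1/2$, $H=k$ and $n_h=2^{2k-h}$. It shows that with $4^k$ arms and $m\ge2k$ users, some arm can be placed in at least $\frac m4(1-\mathrm e^{-1/2})\ge m/11$ marks.

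Let $a$ be the largest integer with $2^a\le\min\{M/2,\frac14\log_2N\}$. If $a<0$, the trivial lower bound $1$ suffices. Otherwise put $k_\ell=2^{a-\ell}$ for $\ell=0,\dots,a$. The product set $\prod_\ell[4^{k_\ell}]$ has at most $N$ elements, and we identify it with a subset of the arms.

We proceed in levels $\ell=0,\dots,a$. At level $\ell$ there are $m_\ell$ active users, starting from $m_0=M\ge2k_0$. Run the construction above on coordinate $\ell$, with $k=k_\ell$ and $m=m_\ell$. It yields a value $i_\ell$ that lies in at least $m_\ell/11$ marks. Retire exactly $\lceil m_\ell/11\rceil$ of these users, meaning that all their later rewards are $0$, and erase the other marks. Since $m_\ell\ge2$, we have $m_\ell/2\le m_{\ell+1}\le\frac{10}{11}m_\ell$. In particular, the condition $m_\ell\ge2k_\ell$ is preserved. Assign level $a+1$ to the users left at the end, and give each of them a trial with $k=1$ whose set contains all arms. The total number of trials is bounded in terms of $M$ and $N$.

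Consider the arm $i=(i_0,\dots,i_a)$. By \eqref{eq:marked}, a user of level $\ell$ has $V_i^j/(\E U^j+R)\ge2^{a-\ell-1}$. The average level is $\sum_{\ell=1}^{a+1}m_\ell/M\le10$. So the geometric mean of these ratios is at least $2^{a-11}$, and $\alpha_{\rm Nash}\ge2^{a-11}$. Applying \eqref{eq:block} to the users of level $0$ gives $\alpha_{\rm core}\ge2^a/22$. Both bounds are $\Omega(\min\{M,\ln N\})$.
\end{proof}

The next result shows that the benchmark of Theorem~\ref{thm:gs} is maximal, and that the two algorithms are both needed.

\begin{thm}\label{thm:limits}
Let $N=M+1$. Suppose that a policy gives every user an exact share, that is, $\E U^j\ge\max_iV_i^j/M-o(T)$ on every instance.
\begin{enumerate}
\item For every $\lambda$ and $\mu$ with positive entries, after scaling $\mu$ by a small positive constant, there is a stationary instance in which one arm pays $\mu$ and $\sum_j\lambda_j\E U^j=TP_\lambda(\mu)+o(T)$.
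\item With slack $o(T)$, the policy satisfies none of \eqref{eq:pf}, \eqref{eq:core} and \eqref{eq:nash} on all instances with a ratio below $M$.
\end{enumerate}
\end{thm}
The proof is in the Appendix.

The two guarantees can nevertheless be traded against each other. Let both algorithms draw an arm in every round, and play the arm of PF-EXP3 with probability $\theta$. The algorithm that was not followed is told that all rewards of that round were $0$. The two then face instances with means $\theta\mu$ and $(1-\theta)\mu$. By Theorems~\ref{thm:pf} and~\ref{thm:gs}, the combination has ratio $\mathcal O(\theta^{-1}\ln N)$ and delivers a fraction $1-\theta$ of every share.

\section{Application to Shared Caching}\label{sec:app}
Li \textit{et al.} \cite{li} suggest treating each possible cache configuration as an arm. For a cache that holds $C$ of $N$ contents, Theorem~\ref{thm:pf} would then have a slack of order $\binom NC$. This can be avoided when users rate contents separately.

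Let $A_t$ now be a set of $C$ contents. User $j$ earns $\sum_{i\in A_t}r_i^j(t)$ and reports these $C$ values after the delay $d_t^j$. For $i\in A_s$, let $\tilde r_i^j(s,t)$ be the reported value if it has arrived before round $t$, and $1$ otherwise. Define $D^j(t)$ as in \eqref{eq:def}, summing also over $i\in A_s$. With $\eta$ and $R_0$ as before, put
\[
c_i(s,t)=\frac1M\sum_j\frac{\tilde r_i^j(s,t)}{D^j(t)},\qquad
y_i(t)=\sum_{s<t:\,i\in A_s}\frac{c_i(s,t)}{p_i(s)},\qquad
f(y)=\min\Big\{1,\frac{\varepsilon C}N\mathrm e^{\eta Cy}\Big\}.
\]
The server chooses inclusion probabilities $p_i(t)\in[f(y_i(t)),1]$ with sum $C$. It draws $A_t$ with these marginals, for example by systematic sampling \cite{madow}.

\begin{thm}\label{thm:cache}
Such probabilities always exist. For every set $I$ of $C$ contents,
\[
\frac1M\sum_j\frac{\sum_{i\in I}V_i^j}{\E U^j+C\sigma^j+N/\varepsilon^3}\le\frac{\ln(N/(\varepsilon C))+1+\varepsilon}{(1-\varepsilon)^3}.
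\]
If $N/C\to\infty$ and $M/\ln(N/C)\to\infty$, then every policy with slack $o(T)$ has ratio at least $(1-o(1))\ln(N/C)$.
\end{thm}
\begin{proof}
Let $F(y)=\varepsilon/(\eta N)+\int_0^yf$ and $y_0=\ln(N/(\varepsilon C))/(\eta C)$. For $y\ge0$, direct integration gives $F(y)\ge f(y)/(\eta C)$ and $F(y)\ge y-y_0$. We show by strong induction that $\sum_iF(y_i(t))\le1/\eta$. This implies $\sum_if(y_i(t))\le C$, so the probabilities of round $t$ exist.

Replay the history with the weights $c_i(s,t)$, as in Lemma~\ref{lem:replay}. These weights are nonincreasing in $t$, are at most $1/R_0$, and sum to at most $1$. In step $s$, each coordinate $i\in A_s$ moves from $x_i(s)\le y_i(s)$ by $\Delta=c_i(s,t)/p_i(s)\le\varepsilon^2/C$. Thus
\[
F(x_i(s)+\Delta)-F(x_i(s))\le\Delta\,\mathrm e^{\eta C\Delta}f(y_i(s))\le\frac{c_i(s,t)}{1-\varepsilon}.
\]
Summing gives $\sum_iF(y_i(t))\le\varepsilon/\eta+1/(1-\varepsilon)=1/\eta$, which completes the induction. It follows that $\sum_{i\in I}y_i(t)\le Cy_0+1/\eta$.

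Since $p_i(t)\ge\varepsilon C/N$, the proof of Lemma~\ref{lem:conc} gives $\E Z_i\le N/(2\varepsilon^2C)$. Also $D^j(T+1)\le U^j+C\sigma^j+R_0$. The calculation of Theorem~\ref{thm:pf}, summed over $i\in I$, now yields the upper bound.

For the lower bound, form $\lfloor N/C\rfloor$ disjoint bundles of $C$ contents. Give all contents of a bundle the same rewards, and give leftover contents reward $0$. A caching policy then yields a full-information policy on the bundles: pick a cached content uniformly at random and play its bundle, or any bundle if it has none. This earns each user at least $1/C$ of the expected reward of the cache. Theorem~\ref{thm:main} with $\lfloor N/C\rfloor$ arms gives the claim.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined how well all groups of users can be served at once in adversarial bandits with multi-user delayed feedback. The optimal ratio for proportional fairness, the core and Nash welfare is $\Theta(\min\{M,\ln N\})$. Groups that agree round by round can receive their exact share with square-root regret. In both guarantees, a group pays only for its own delays.

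Three questions remain open. We do not determine the leading constant for Nash welfare. The regret of GS-EXP3 is tight only up to a factor $\sqrt\Lambda$. Finally, our lower bound needs a horizon that is very large compared with $M$ and $N$, and better ratios may be possible at short horizons.

\appendix[Proof of Theorem~\ref{thm:limits}]
Number the arms $0,1,\dots,M$.

\begin{proof}[Proof of part 1]
Put $z^j=\frac1M\sqrt{\mu^j/\lambda_j}\,\sum_k\sqrt{\lambda_k\mu^k}$. Then $\sum_j\mu^j/z^j=M$ and $\sum_j\lambda_jz^j=P_\lambda(\mu)$. Scale $\mu$, and with it $z$, so that $\mu^j\le1$ and $Mz^j\le1$ for all $j$. In every round, arm $0$ pays $\mu$, and arm $j\ge1$ pays $Mz^j$ to user $j$ alone.

Every arm satisfies $\sum_jr_i^j/z^j=M$, so $\sum_jU^j/z^j=MT$. The exact shares give $\E U^j\ge Tz^j-o(T)$ for every $j$. Together these force $\E U^j=Tz^j+o(T)$, and the claim follows.
\end{proof}

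\begin{proof}[Proof of part 2]
Fix $\gamma\in(0,1)$. Use $M$ phases of length $L=\lfloor T/M\rfloor$, followed by zero rewards. In phase $h$, arms $0$ and $h$ both pay $1$ to user $h$ alone. Every other arm $j$ pays $\gamma$ to user $j$ alone. Let $n_h^j$ be the expected number of rounds of phase $h$ in which user $j$ receives a positive reward, so that $\sum_jn_h^j\le L$.

We show by induction on $h$ that $n_h^j=L/M+o(T)$ for all $j$. Consider the instance in which all rewards after phase $h$ are replaced by $0$. The policy behaves identically on it through phase $h$. On this instance, the exact share of user $j$ with respect to arm $j$, together with the induction hypothesis, gives $n_h^j\ge L/M-o(T)$. The bound on the sum gives the reverse inequality.

Hence $\E U^j\le(1+M\gamma)L/M+o(T)$ for every user, while $V_0^j=L$. Each of the three criteria, with $S=[M]$ for the core, therefore requires $\alpha\ge M/(1+M\gamma)$. Letting $\gamma\to0$ completes the proof.
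\end{proof}

\end{document}
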